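\documentclass[11pt]{amsart}

\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\eps}{\varepsilon}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title[Relative Smoothness of Finite Rank]{A Universal Algorithm for Relatively Smooth Convex Optimization Problems of Finite Rank}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
The universal method of Stonyakin, Alkousa, Titov, Savchuk and Gasnikov minimizes an $(\alpha,L,\delta)$-relatively smooth convex function in $O(LR^2/\eps)$ iterations. Their assumption forces every tangent plane of the objective to be locally close, in the Bregman sense, to one fixed function, the objective itself. We ask only that each tangent plane be close to some member of an $r$-dimensional space of functions. This space is unknown to the method and cannot be queried. We give a single algorithm which keeps the estimate $O(1+LR^2/\eps)$ on the original class and needs $\widetilde O(r+r^{3/2}LR^2/\eps)$ oracle calls on the new one, provided that $\delta$ is below $\eps/\sqrt r$ by a logarithmic factor. The estimate holds for an arbitrary Bregman divergence and does not depend on the dimension. We also prove that, up to logarithmic factors, neither the factor $r^{3/2}$ nor the threshold $\eps/\sqrt r$ can be improved, even by randomized methods.
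\end{abstract}

\maketitle

\section{Introduction}

Relative smoothness \cite{BBT,LFN} and relative Lipschitz continuity \cite{Lu} measure the regularity of a convex function by a Bregman divergence $V$ instead of a norm. They give dimension-free complexity estimates for the problem
\begin{equation}\label{main}
\min_{x\in Q} f(x)
\end{equation}
even when the classical Lipschitz constants are too large to be useful. Stonyakin, Alkousa, Titov, Savchuk and Gasnikov \cite{SATSG} combined the two conditions into $(\alpha,L,\delta)$-relative smoothness and constructed for this class a universal method in the sense of Nesterov \cite{Nes}. Their main result \cite[Theorem 5.2]{SATSG} is as follows. Suppose that a solution $x_*$ satisfies $V(x_*,x_0)\le R^2$, that $\delta\le 3\eps/4$, and that the initial guess for $L$ is at most $2L$. Then the method stops at an $\eps$-solution within $\lceil 8LR^2/\eps\rceil$ iterations. For $M$-relatively Lipschitz functions this gives $O(M^2R^2/\eps^2)$.

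Other work on these classes changes what the method has to know. AdaMir \cite{AM} needs no target accuracy and loses at most a logarithmic factor. The mirror Polyak method \cite{KDPT} adapts to both classes when the optimal value is given. Acceleration is possible under additional conditions on the divergence \cite{Savchuk}, but not in general \cite{DTAB,AO}. In all these results a single kink of $f$ is enough, for a smooth distance-generating function, to leave only a guarantee of order $\eps^{-2}$. Cutting-plane methods \cite{NY,Vaidya,AV} are insensitive to kinks, but their complexity is proportional to the dimension.

Better estimates are known when the nonsmoothness has structure. If the structure is available to the method, it can be built into the auxiliary problem \cite{Model}. For hidden structure, the closest results we know are those of Zhang and Sra \cite{ZS} and of Lin and Zhang \cite{LZ} on bundle-level methods for piecewise smooth functions. They are Euclidean, and their estimates grow at least linearly with the number of smooth pieces.

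In this paper we extend the main theorem of \cite{SATSG} to a hierarchy of classes indexed by a \emph{rank} $r$ (Definition \ref{def_rank}). The class of \cite{SATSG} lies at rank one. A monotone convex function of $r$ members of that class has rank $r$, however many smooth pieces it has. In dimension $n$, every convex function with bounded subgradients has rank $n$ with $L=\delta=0$. The oracle stays the same: it returns the value of $f$ and one subgradient.

Sect.~\ref{sec_basic} contains the definitions. In Sect.~\ref{sec_bundle} we construct a bundle step, which is used when the usual test for a gradient step fails. Sect.~\ref{sec_univ} presents the universal algorithm and the main theorem. Sect.~\ref{sec_lower} contains the lower bounds and Sect.~\ref{sec_ex} some examples. The longer proofs are in the appendices.

Our contributions are the following. The notation $\widetilde O$ hides powers of $\ln(8rB/\eps)$, where $B$ is the range parameter of Definition \ref{def_rank}.
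\begin{itemize}
\item We give an algorithm whose only inputs are $\eps$, $x_0$ and $R$. It makes $O(1+LR^2/\eps)$ oracle calls on the class of \cite{SATSG}. At rank $r$ it makes
\[
\widetilde O\Big(r+r^{3/2}\,\frac{LR^2}{\eps}\Big)
\]
calls if $\delta\le\eps/\widetilde O(\sqrt r)$. The analysis uses no norm and no strong convexity of the distance-generating function.

\item We prove that this estimate is optimal up to logarithmic factors. In particular, the exponent $3/2$ cannot be lowered.

\item We show that $\eps/\sqrt r$ is the threshold for $\delta$, up to logarithmic factors. Above it, and up to $\delta=\eps/2000$, the same algorithm has a dimension-free estimate which is exponential in $r\delta^2/\eps^2$. Every method needs a number of calls exponential in $(r\delta^2/\eps^2)^{1/3}$.
\end{itemize}

\section{Basic definitions and notations}\label{sec_basic}

Let $Q$ be a convex subset of an $n$-dimensional real vector space $E$. Let $d:Q\to\mathbb R$ be a convex, continuously differentiable distance-generating function, and put
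\[
V(y,x)=d(y)-d(x)-\langle\nabla d(x),y-x\rangle .
\]
The function $f:Q\to\mathbb R$ is convex. An oracle call at $x\in Q$ returns $f(x)$ and a fixed subgradient $\nabla f(x)$. We write
\[
D_f(y,x)=f(y)-f(x)-\langle\nabla f(x),y-x\rangle\ge 0 .
\]
We are given $\eps>0$, $x_0\in Q$ and $R>0$ such that $V(x_*,x_0)\le R^2$ for some solution $x_*$ of \eqref{main}.

So that the auxiliary problems have solutions, we assume that $Q$ is compact. A closed unbounded $Q$ can be replaced by $\{x\in Q: V(x,x_0)\le R^2\}$. This set is compact whenever $d$ is strictly convex, because $V(\cdot,x_0)$ then has a unique minimizer.

\begin{definition}[\cite{SATSG}]\label{def_old}
Let $\alpha\in[0,1]$ and $L,\delta\ge0$. The function $f$ is \emph{$(\alpha,L,\delta)$-relatively smooth} if for all $x,y\in Q$
\begin{gather}
D_f(y,x)\le LV(y,x)+\alpha LV(x,y)+\delta, \label{old1}\\
\alpha\big(\langle\nabla f(x),y-x\rangle+LV(y,x)+\delta\big)\ge0. \label{old2}
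\end{gather}
\end{definition}

The case $\alpha=\delta=0$ is $L$-relative smoothness. The function $f$ is $M$-relatively Lipschitz if $\langle\nabla f(x),x-y\rangle\le M\sqrt{2V(y,x)}$ on $Q$. Such a function is $(1,2M^2/\eps,\eps/2)$-relatively smooth for every $\eps>0$ \cite{SATSG}.

Our class is the following.

\begin{definition}\label{def_rank}
Let $r\ge1$ be an integer, $L,\delta\ge0$ and $B>0$. The function $f$ is \emph{$(L,\delta)$-relatively smooth of rank $r$}, with range $B$, if the following holds. There are a linear space $\mathcal U$ of real functions on $Q$ with $\dim\mathcal U\le r$, and functions $h_x\in\mathcal U$ for $x\in Q$, such that for all $x,y,y'\in Q$
\begin{gather}
\big|\langle\nabla f(x),y-x\rangle-\big(h_x(y)-h_x(x)\big)\big|\le LV(y,x)+\delta, \label{rank1}\\
|h_x(y)-h_x(y')|\le B. \label{rank2}
\end{gather}
\end{definition}

The members of $\mathcal U$ need not be convex or continuous, and they appear only in the analysis. The range enters the estimates only through logarithms. Increasing it if necessary, we always assume $B\ge\eps$.

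The next statement places Definition \ref{def_old} at the first level of this hierarchy. It also shows that, up to constant factors in $L$ and $\delta$, the parameter $\alpha$ and condition \eqref{old2} can be dropped.

\begin{proposition}\label{prop_one}
If \eqref{old1} holds, then $D_f(y,x)\le 4LV(y,x)+3\delta$ for all $x,y\in Q$. Hence $f$ is $(4L,3\delta)$-relatively smooth of rank one, with $h_x=f$.
\end{proposition}

\begin{proof}
See Appendix A.
\end{proof}

We shall use a standard form of the three-point inequality. Let $X\subseteq Q$ be convex, let $\psi$ be convex and differentiable, and let $\lambda>0$. If $y$ minimizes $\Phi=\psi+\lambda V(\cdot,z)$ on $X$, then
\begin{equation}\label{three}
\Phi(x)\ge\Phi(y)+\lambda V(x,y)+D_\psi(x,y)\qquad\forall x\in X .
\end{equation}
Indeed, the difference of the two sides is $\langle\nabla\Phi(y),x-y\rangle\ge0$.

\section{An Adaptive Bundle Step for Problems of Finite Rank}\label{sec_bundle}

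Algorithm \ref{alg_bundle} attaches to each cut a squared hinge penalty of some width $\sigma\ge\eps$. It discards the penalty as soon as it vanishes at the current point. Every cut raises the minimum of the penalized function by at least $1/8$. A cut made at a point which is not an $\eps$-solution can penalize $x_*$ only if its width exceeds $\eps$. Progress is therefore certified once few of these wide penalties remain.

The width is chosen by means of the function
\[
\chi(s)=\begin{cases}\frac12\,(1-s/\eps)^2, & s\le\eps/2,\\[2pt]
\frac18-\frac14\ln(2s/\eps), & s\ge\eps/2,\end{cases}
\]
which is convex and continuously differentiable. We write $t_+=\max\{t,0\}$.

\begin{algorithm}[!ht]
\caption{Adaptive Bundle Step.}\label{alg_bundle}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$, $\lambda>0$, $z\in Q$.
\STATE Put $k=0$, $y_0=z$, $X_0=Q$, $S_0=\emptyset$, $F_0=\lambda V(\cdot,z)$.
\STATE Call the oracle at $y_k$ and put
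\[
s_k(x)=\langle\nabla f(y_k),y_k-x\rangle,\qquad X_{k+1}=\{x\in X_k: s_k(x)\ge0\}.
\]
\STATE Compute
\[
y_{k+1}\in\arg\min_{x\in X_{k+1}}\big\{F_k(x)+\chi(s_k(x))\big\}.
\]
\STATE Put $\sigma_k=\max\{\eps,2s_k(y_{k+1})\}$ and $\phi_k(x)=\frac12\big(1-s_k(x)/\sigma_k\big)_+^2$.
\STATE Put $S_{k+1}=\{j\in S_k\cup\{k\}:\phi_j(y_{k+1})>0\}$ and
\[
F_{k+1}=\lambda V(\cdot,z)+\sum_{j\in S_{k+1}}\phi_j,\qquad W_{k+1}=\{j\in S_{k+1}:\sigma_j>\eps\}.
\]
\STATE Increase $k$ by one. Stop if $|W_k|\le k/8$; otherwise return to item 2.
\ENSURE the number of iterations $K=k$ and the point $y_K$.
\end{algorithmic}
\end{algorithm}

For an integer $\nu\ge1$ define
\begin{equation}\label{w_def}
w_\nu=\left\lceil 12\,\nu\,8^\nu\binom{r+\nu-1}{\nu}\ln\frac{8rB}{\eps}\right\rceil .
\end{equation}
The principal case is $w_1=\lceil 96\,r\ln(8rB/\eps)\rceil$. Larger values of $\nu$ serve to handle larger $\delta$.

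\begin{theorem}\label{thm_bundle}
\textup{(a)} Suppose that Algorithm \ref{alg_bundle} stops after $K$ iterations, and that $u\in Q$ satisfies $s_k(u)\ge\eps$ for all $k<K$. Then
\[
\lambda V(u,y_K)\le\lambda V(u,z)-\frac K{16}.
\]
\textup{(b)} Let $f$ be $(L,\delta)$-relatively smooth of rank $r$ with range $B$. Let $\nu\ge1$ and $w=w_\nu$, and suppose that
\begin{equation}\label{cond}
\delta\le\frac{\eps}{32\,w^{1/(2\nu)}},\qquad \lambda\ge 256\,w^{1+1/(2\nu)}\,\frac L\eps .
\end{equation}
Then Algorithm \ref{alg_bundle} stops after at most $8w$ iterations.
\end{theorem}

\begin{proof}
See Appendix B.
\end{proof}

\begin{remark}
Pruning cuts and counting the survivors by a determinant is an idea of Atkinson and Vaidya \cite{AV}. Our count is the elliptical potential argument used for the eluder dimension \cite{RVR}, applied in a basis of maximal volume as in \cite{AK}. For $\nu>1$ we also use entrywise powers of a matrix, as Alon does in \cite{Alon}. The subgradients here may span a space of dimension much larger than $r$, so the determinant is taken in the hidden space $\mathcal U$ and not in $E$.
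\end{remark}

\section{A Universal Algorithm for Relatively Smooth Problems of Finite Rank}\label{sec_univ}

Algorithm \ref{alg_univ} first tries a Bregman gradient step, with a test similar to those of \cite{SATSG}. If the test fails, it performs a bundle step. The counter $G$ records the certified progress.

\begin{algorithm}[!ht]
\caption{Universal Method for Problems of Finite Rank.}\label{alg_univ}
\begin{algorithmic}[1]
\REQUIRE $\eps>0$, $x_0\in Q$, and $R>0$ with $V(x_*,x_0)\le R^2$.
\STATE Put $T=1$.
\STATE Start a stage: put $\lambda=T/R^2$, $z=x_0$, $G=0$.
\STATE Compute
\[
z^+\in\arg\min_{x\in Q}\big\{\langle\nabla f(z),x\rangle+\lambda\eps V(x,z)\big\}.
\]
\STATE \textbf{If}
\begin{equation}\label{test}
\min\{f(z),f(z^+)\}\le f(z)+\langle\nabla f(z),z^+-z\rangle+\lambda\eps V(z^+,z)+\tfrac34\eps,
\end{equation}
\textbf{then} put $z=z^+$, $G=G+\frac14$ and go to item 6.
\STATE Run Algorithm \ref{alg_bundle} with input $(\eps,\lambda,z)$ for at most $8T$ iterations. If it stops, put $z=y_K$ and $G=G+K/16$. Otherwise double $T$ and go to item 2.
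\STATE Stop if $G>T$; otherwise return to item 3.
\ENSURE a point $\widehat x$ with the least value of $f$ among all queried points.
\end{algorithmic}
\end{algorithm}

Our main result is the following.

\begin{theorem}\label{thm_main}
Let $f$ be convex. Whenever Algorithm \ref{alg_univ} stops, we have $f(\widehat x)-f(x_*)\le\eps$. Its total number $N$ of oracle calls satisfies the following estimates.

\textup{(a)} If $f$ is $(\alpha,L,\delta)$-relatively smooth with $\delta\le3\eps/4$, then
\[
N\le164\max\Big\{1,\frac{LR^2}{\eps}\Big\}.
\]

\textup{(b)} Let $f$ be $(L,\delta)$-relatively smooth of rank $r$ with range $B$. Let $\nu\ge1$ and $w=w_\nu$. If $\delta\le\eps/(32\,w^{1/(2\nu)})$, then
\[
N\le164\max\Big\{w,\;256\,w^{1+1/(2\nu)}\,\frac{LR^2}{\eps}\Big\}.
\]
\end{theorem}

\begin{proof}
See Appendix C.
\end{proof}

Part (a) recovers \cite[Theorem 5.2]{SATSG} up to an absolute constant, without an initial guess for $L$. Part (b) is the new estimate. The algorithm does not use $\alpha,r,L,\delta,B$ or $\nu$. For each $f$ it therefore attains the smallest of these bounds over all admissible values of the parameters.

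\begin{corollary}\label{cor}
Let $f$ be $(L,\delta)$-relatively smooth of rank $r$ with range $B$, and put $\ell=\ln(8rB/\eps)$.

\textup{(a)} If $\delta\le\eps/(32\sqrt{w_1})$, then
\[
N=O\Big(r\ell+(r\ell)^{3/2}\,\frac{LR^2}{\eps}\Big).
\]

\textup{(b)} If $\delta\le\eps/2000$, then
\[
N\le(2r)^{O(r\delta^2/\eps^2+\ln\ell)}\Big(1+\frac{LR^2}{\eps}\Big).
\]
The implied constants are absolute.
\end{corollary}

\begin{proof}
Part (a) is the case $\nu=1$. For (b) take
\[
\nu=\big\lceil\max\{\ln\ell,\;10^6r\delta^2/\eps^2\}\big\rceil .
\]
We have $13\nu\le13^\nu$, $\binom{r+\nu-1}{\nu}\le e^\nu(1+r/\nu)^\nu$ and $\ell\le e^\nu$. Hence
\[
w_\nu^{1/\nu}\le104e^2(1+r/\nu)\le770(1+r/\nu).
\]
It follows that
\[
(32\delta/\eps)^2\,w_\nu^{1/\nu}\le8\cdot10^5\,(\delta/\eps)^2(1+r/\nu)\le0.2+0.8=1 .
\]
So Theorem \ref{thm_main}(b) applies, and $w_\nu^{1+1/(2\nu)}\le(1540r)^{3\nu/2}$.
\end{proof}

\begin{remark}
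If the subgradients of $f$ are bounded, one may take $h_x=\langle\nabla f(x),\cdot\rangle$, $r=n$ and $L=\delta=0$. The same algorithm then has the familiar cutting-plane estimate $O(n\ln(8nB/\eps))$; compare \cite{Vaidya}.
\end{remark}

\begin{remark}\label{rem_union}
Suppose that the functions $h_x$ lie in a union of $m$ spaces, each of dimension at most $r$. Then Theorem \ref{thm_main}(b) holds with its bound multiplied by $m$, under the same condition on $\delta$. To see this, multiply the lower bound on $\lambda$ in \eqref{cond} by $m$ and take $K=8mw$ in step 4 of Appendix B. By the pigeonhole principle, some $w$ indices $j\in W_K$ have their functions $h_{y_j}$ in the same space. The rest of the proof is unchanged.
\end{remark}

\begin{remark}\label{rem_VI}
The result extends to the variational inequalities treated in \cite[Theorem 3.1]{SATSG}. Let $g$ be a monotone operator which satisfies \eqref{rank1} and \eqref{rank2} in place of $\nabla f$, and let $\max_{u\in Q}V(u,x_0)\le R^2$. Theorem \ref{thm_bundle} remains valid, since its proof never uses that $\nabla f$ is a subgradient. Replace \eqref{test} by
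\[
\langle g(z),z-z^+\rangle\le\lambda\eps V(z^+,z)+\tfrac34\eps .
\]
If this test holds and $\langle g(z),z-u\rangle\ge\eps$, then \eqref{three} gives $\lambda V(u,z^+)\le\lambda V(u,z)-\frac14$.

The argument of Appendix C now yields the bound of Theorem \ref{thm_main}(b). It also shows that, at termination, no $u\in Q$ satisfies $\langle g(z_i),z_i-u\rangle\ge\eps$ at all queried points $z_i$. By the minimax theorem there are convex weights $\pi_i$, which can be found without further calls, such that
\[
\sum_i\pi_i\langle g(z_i),z_i-u\rangle\le\eps\qquad\forall u\in Q .
\]
By monotonicity, $\widehat x=\sum_i\pi_iz_i$ satisfies $\max_{u\in Q}\langle g(u),\widehat x-u\rangle\le\eps$.
\end{remark}

\section{Lower Complexity Bounds}\label{sec_lower}

In this section $\eps=1/2$ and $B=2$; other values of $\eps$ follow by scaling $f$. We say that a class of problems \emph{requires $N$ calls} if it contains a finite family of problems, with common $Q,d,x_0,R$, that has the following property. Every deterministic or randomized method making fewer than $N$ oracle calls fails to return an $\eps$-solution, with probability at least $1/2$, on some member of the family. The method may know the family and all its parameters.

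\begin{theorem}\label{thm_lower}
There is an absolute constant $c>0$ such that the following holds for every integer $r\ge1$.

\textup{(a)} Let $\kappa\ge1$ and $\delta=\eps/(32\sqrt{w_1})$. The class of $(L,\delta)$-relatively smooth problems of rank $r$ and range $B$ with $LR^2/\eps\le\kappa$ requires
\[
\left\lfloor\frac{c\,r^{3/2}\kappa}{\ln^{31}(2r\kappa)}\right\rfloor\quad\text{calls.}
\]

\textup{(b)} Let $0<\delta\le\eps$. The class of $(0,\delta)$-relatively smooth problems of rank $r$ and range $B$ requires
\[
2^{\lfloor c\,(r\delta^2/\eps^2)^{1/3}\rfloor}-1\quad\text{calls.}
\]
In both cases $Q$ is a polytope and $d(x)=\frac12\|x\|_2^2$.
\end{theorem}

\begin{proof}
See Appendix D.
\end{proof}

Part (a) matches the second term of Corollary \ref{cor}(a), under the hypotheses of that corollary. We have not tried to reduce the power of the logarithm. Part (b) shows that for $\delta\ge\eps\ln^2r/\sqrt r$ no estimate polynomial in $r$ is possible, even when $L=0$.

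The first term of Corollary \ref{cor}(a) is needed as well. Minimizing convex functions that are $1$-Lipschitz in $\|\cdot\|_\infty$ on $[-1,1]^r$ to a small accuracy $\eps$ takes $\Omega(r\ln(1/\eps))$ calls \cite{NY,BGP}. These functions have rank $r$ and range $2$, with $L=\delta=0$.

\begin{remark}
The proof of Theorem \ref{thm_lower} combines the classical maximum of shifted linear forms \cite{NY} with the known fact that threshold functions have small approximate rank (see \cite{ALSV}). Part (a) needs an additional construction, in which the approximation is exact near a prescribed interval. An amplification of errors by $\sqrt r$ is also known in linear bandits with misspecified features \cite{LSW}.
\end{remark}

\section{Examples}\label{sec_ex}

\subsection{Hidden compositions}\label{ex_comp}
Let $f(x)=\Psi(\varphi_1(x),\dots,\varphi_r(x))$, where each $\varphi_i$ is either affine or $(\alpha_i,L_i,\delta_i)$-relatively smooth. For affine $\varphi_i$ put $L_i=\delta_i=0$. Let $\Psi:\mathbb R^r\to\mathbb R$ be convex, and nondecreasing in the arguments that correspond to non-affine $\varphi_i$. The oracle returns $f(x)$ and the single vector
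\[
\nabla f(x)=\sum_{i=1}^r\pi_i(x)\nabla\varphi_i(x),\qquad\pi(x)\in\partial\Psi(\varphi_1(x),\dots,\varphi_r(x)).
\]
Take $h_x=\sum_i\pi_i(x)\varphi_i$. The left side of \eqref{rank1} is then $\sum_i\pi_i(x)D_{\varphi_i}(y,x)$. By Proposition \ref{prop_one}, $f$ has rank $r$ with
\[
L=4\sup_{x\in Q}\sum_i\pi_i(x)L_i,\qquad\delta=3\sup_{x\in Q}\sum_i\pi_i(x)\delta_i .
\]
Its range is at most $\sup_x\sum_i|\pi_i(x)|\,(\sup_Q\varphi_i-\inf_Q\varphi_i)$.

For instance, the mean of the $\lceil r/2\rceil$ largest of $r$ functions, each $L$-relatively smooth, is minimized in $\widetilde O(r+r^{3/2}LR^2/\eps)$ calls. Such a function can have exponentially many smooth pieces.

The estimate of \cite{SATSG} is of order $\eps^{-2}$ at best as soon as $f$ has a kink at an interior point $x$ near which $d$ is $C^2$. Indeed, along some ray from $x$ we have $D_f\ge c_0t$ with $c_0>0$, while both divergences are $O(t^2)$. Taking $t=2\eps/c_0$ in \eqref{old1}, with $\delta\le3\eps/4$, forces $L=\Omega(1/\eps)$.

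\subsection{Maxima and the intersection of ellipsoids}
Let $f=\max_{i\le m}\varphi_i$ with $L$-relatively smooth $\varphi_i$, and let the oracle return the gradient of an active function. Remark \ref{rem_union} applies with $r=1$ and gives $\widetilde O(m+mLR^2/\eps)$ calls for any Bregman divergence. This covers the intersection of ellipsoids problem with the polynomial distance-generating function used in \cite{Lu,SATSG}, where the stated guarantee is $O(\eps^{-2})$. For functions that are smooth in the Euclidean norm, accelerated estimates are available \cite{LZ}.

\subsection{Lagrange saddle point problems}
Let $f,\varphi_1,\dots,\varphi_m$ be $L$-relatively smooth, and let the multipliers $\mu$ range over a compact convex subset of $\mathbb R_+^m$. Use a distance-generating function of the form $d(x)+\widehat d(\mu)$. The operator
\[
g(x,\mu)=\Big(\nabla f(x)+\sum_i\mu_i\nabla\varphi_i(x),\;-\varphi_1(x),\dots,-\varphi_m(x)\Big)
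\]
satisfies \eqref{rank1} with $r=2m+1$, $\delta=0$ and constant $L(1+\max\|\mu\|_1)$. One takes
\[
h_{(x,\mu)}(y,\mu')=f(y)+\sum_i\mu_i\varphi_i(y)-\sum_i\varphi_i(x)\mu_i' .
\]
For fixed $m$, Remark \ref{rem_VI} gives a dimension-free estimate $\widetilde O(\eps^{-1})$.

\section*{Conclusions}

The universal estimate of \cite{SATSG} is the first level of a hierarchy that ends with the cutting-plane estimate. One algorithm attains all levels, for an arbitrary Bregman divergence and without knowing the level. At rank $r$, with inexactness just below $\eps/\sqrt r$, the complexity is $r+r^{3/2}LR^2/\eps$ up to logarithmic factors.

These results count oracle calls. The auxiliary problem of Algorithm \ref{alg_bundle} is convex, but it is harder than a single Bregman gradient step, and we assume that it is solved exactly. Theorem \ref{thm_lower}(a) uses $\delta>0$. We do not claim that the exponent $3/2$ is optimal for $\delta=0$, or for the subclass of Sect.~\ref{ex_comp}. Above the threshold, the exponents in Corollary \ref{cor}(b) and Theorem \ref{thm_lower}(b) do not match.

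\section*{Appendix A. The proof of Proposition \ref{prop_one}}

Fix $x,y\in Q$. For $t\in[0,1]$ put
\[
x_t=x+t(y-x),\qquad\varphi(t)=D_f(x_t,x),\qquad\psi(t)=V(x_t,x).
\]
The functions $\varphi$ and $\psi$ are convex and nonnegative, and they vanish at $0$. Since $f$ has subgradients at $x$ and $y$, the function $\varphi$ is continuous on $[0,1]$.

Add \eqref{old1} for the pairs $(x,x_t)$ and $(x_t,x)$. At every $t\in(0,1)$ where $\varphi$ is differentiable, this gives
\[
t\varphi'(t)\le(1+\alpha)L\,t\psi'(t)+2\delta .
\]
By convexity $\varphi(1/2)\le\varphi(1)/2$. Therefore
\[
\varphi(1)\le2\int_{1/2}^1\varphi'(t)\,dt\le4L\psi(1)+4\delta\ln2\le4LV(y,x)+3\delta .
\]
For $h_x=f$ the left side of \eqref{rank1} equals $D_f(y,x)$. The range is finite, because $0\le D_f(\cdot,x_0)\le4LV(\cdot,x_0)+3\delta$ on the compact set $Q$. \qed

\section*{Appendix B. The proof of Theorem \ref{thm_bundle}}

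\begin{lemma}\label{lem_matrix}
Let $\rho\ge1$ be an integer, $\beta\ge1$ and $0<\theta\le1$. Let $A$ be an $m\times m$ matrix of rank at most $\rho$ such that, for all $i$ and $j$,
\[
|A_{ji}|\le\beta,\qquad|A_{ii}|\ge\theta,\qquad\sum_{l<i}A_{li}^2\le1 .
\]
Then $m<12\,\theta^{-2}\rho\ln(3\rho\beta/\theta)$.
\end{lemma}

\begin{proof}
Among the bases of the column space that consist of columns of $A$, choose one of maximal volume. By Cramer's rule, every column has coordinates in $[-1,1]$ in this basis. After padding with zeros we get $A_{ji}=\langle a_j,b_i\rangle$, where $a_j,b_i\in\mathbb R^\rho$, $\|a_j\|_\infty\le\beta$ and $\|b_i\|_\infty\le1$.

Put $H_i=\rho^{-1}I+\sum_{j<i}a_ja_j^\top$. Then $b_i^\top H_ib_i\le2$, and the Cauchy--Schwarz inequality gives $a_i^\top H_i^{-1}a_i\ge\theta^2/2$. Hence $\det H_{i+1}\ge(1+\theta^2/2)\det H_i$. By the inequality of arithmetic and geometric means,
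\[
(1+\theta^2/2)^m\le\det(\rho H_{m+1})\le(\operatorname{tr}H_{m+1})^\rho\le(1+m\rho\beta^2)^\rho .
\]
Let $\xi=m/\rho$. Since $\ln(1+\theta^2/2)\ge\theta^2/3$, we obtain
\[
\frac{\theta^2\xi}{3}\le\ln(1+\xi)+2\ln(\rho\beta)\le\frac{\theta^2\xi}{6}+\ln\frac6{\theta^2}+2\ln(\rho\beta).
\]
The last step bounds the logarithm by its tangent at $6/\theta^2$. Thus $\xi\le6\theta^{-2}\ln(6\rho^2\beta^2/\theta^2)$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_bundle}]
1) \emph{The point $y_k$ minimizes $F_k$ on $X_k$.} This is clear for $k=0$. Let $s=s_k(y_{k+1})$. The derivative of $t\mapsto\frac12(1-t/\sigma_k)_+^2$ at $t=s$ equals $-(1-s/\eps)/\eps$ if $s\le\eps/2$, and $-1/(4s)$ otherwise. In both cases it equals $\chi'(s)$.

So the convex functions $F_k+\chi\circ s_k$ and $F_k+\phi_k$ have the same gradient at $y_{k+1}$. Hence $y_{k+1}$ minimizes $F_k+\phi_k$ on $X_{k+1}$. A discarded penalty has zero value and zero gradient at $y_{k+1}$. Thus $y_{k+1}$ also minimizes $F_{k+1}$ on $X_{k+1}$, with the same minimal value.

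Write $F_k^*=F_k(y_k)$. We have $y_k\in X_{k+1}$ and $\phi_k(y_k)=\frac12$. We also have $y_{k+1}\in X_k$, and $\phi_k(y_{k+1})\ge\frac18$ because $s\le\sigma_k/2$. It follows that
\[
F_k^*+\tfrac18\le F_k(y_{k+1})+\phi_k(y_{k+1})=F_{k+1}^*\le F_k^*+\tfrac12 .
\]
Since $F_0^*=0$, we conclude that
\begin{equation}\label{growth}
\frac k8\le F_k^*\le\frac k2,\qquad F_k(y_{k+1})-F_k^*\le\frac38 .
\end{equation}

2) \emph{Proof of \textup{(a)}.} The point $u$ belongs to $X_K$. For $j<K$ we have $\phi_j(u)\le\frac12$, and $\phi_j(u)=0$ if $\sigma_j=\eps$. By \eqref{three}, \eqref{growth} and the stopping rule,
\[
\frac K8+\lambda V(u,y_K)\le F_K(u)\le\lambda V(u,z)+\frac{|W_K|}2\le\lambda V(u,z)+\frac K{16}.
\]

3) \emph{Two properties of the iterates.} Let $j\le k$. Then $y_k\in X_j$, so each of the at most $j$ penalties in $F_j$ is at most $\frac12$ at $y_k$. By \eqref{three} and \eqref{growth},
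\begin{equation}\label{close}
\lambda V(y_k,y_j)\le F_j(y_k)\le\lambda V(y_k,z)+\frac j2\le F_k^*+\frac j2\le k .
\end{equation}

Next, suppose that $K$ iterations have been made, and put
\[
C_{ji}=\frac{\langle\nabla f(y_j),y_{i+1}-y_i\rangle}{\sigma_j}.
\]
Let $i\in W_K$. Then $\sigma_i=2s_i(y_{i+1})$, so $C_{ii}=-\frac12$. A discarded penalty never returns. Hence every $j\in W_K$ with $j<i$ belongs to both $S_i$ and $S_{i+1}$. The penalty $\phi_j$ is then positive at $y_i$ and at $y_{i+1}$, so it is quadratic on the segment between them. This gives $D_{\phi_j}(y_{i+1},y_i)=\frac12C_{ji}^2$. Applying \eqref{three} to $F_i$ and using \eqref{growth}, we get
\begin{equation}\label{triang}
C_{ii}=-\frac12,\qquad\sum_{j\in W_K,\;j<i}C_{ji}^2\le\frac34\qquad(i\in W_K).
\end{equation}

4) \emph{Proof of \textup{(b)}.} Suppose that the stopping rule fails for all $k\le K=8w$. Then $|W_K|>w$. Choose $w$ indices in $W_K$, and for $i,j$ among them put
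\[
A_{ji}=\frac{h_{y_j}(y_{i+1})-h_{y_j}(y_i)}{\sigma_j}.
\]
Each row is the image of an element of $\mathcal U$ under one fixed linear map, so $A$ has rank at most $r$. By \eqref{rank2}, $|A_{ji}|\le B/\eps$.

Let $j\le i$. Apply \eqref{rank1} with $x=y_j$, first for $y=y_{i+1}$ and then for $y=y_i$. Together with \eqref{close}, \eqref{cond} and $\sigma_j\ge\eps$, this gives
\[
|A_{ji}-C_{ji}|\le\frac2\eps\Big(\frac{LK}\lambda+\delta\Big)\le\frac1{8\,w^{1/(2\nu)}} .
\]
In particular $|A_{ii}|\ge\frac38$. By \eqref{triang}, the triangle inequality in $\ell_{2\nu}$ and the bound $\|\cdot\|_{2\nu}\le\|\cdot\|_2$,
\[
\Big(\sum_{j<i}A_{ji}^{2\nu}\Big)^{1/(2\nu)}\le\frac{\sqrt3}2+\frac18<1 .
\]

Consider the matrix with entries $A_{ji}^\nu$. If $A_{ji}=\langle a_j,b_i\rangle$ in $\mathbb R^r$, then $A_{ji}^\nu=\langle a_j^{\otimes\nu},b_i^{\otimes\nu}\rangle$. These tensors are symmetric, so the rank of this matrix is at most $\rho=\binom{r+\nu-1}{\nu}\le r^\nu$.

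Lemma \ref{lem_matrix} applies to it with $\beta=(B/\eps)^\nu$ and $\theta=(3/8)^\nu$. Here $\theta^{-2}\le8^\nu$ and $3\rho\beta/\theta\le(8rB/\eps)^\nu$. Hence
\[
w<12\,\nu\,8^\nu\rho\ln(8rB/\eps),
\]
which contradicts \eqref{w_def}.
\end{proof}

\section*{Appendix C. The proof of Theorem \ref{thm_main}}

1) \emph{Correctness of the stopping rule.} Suppose that $f(x)>f(x_*)+\eps$ at every queried point $x$. We claim that throughout each stage
\begin{equation}\label{invariant}
\lambda V(x_*,z)\le T-G .
\end{equation}
At the start of a stage this follows from $\lambda R^2=T$.

Suppose that \eqref{test} holds. By \eqref{three} and the convexity of $f$,
\[
f(z)+\langle\nabla f(z),z^+-z\rangle+\lambda\eps V(z^+,z)\le f(x_*)+\lambda\eps\big(V(x_*,z)-V(x_*,z^+)\big).
\]
Both $z$ and $z^+$ have been queried, so by \eqref{test} the left side exceeds $f(x_*)+\eps/4$. Thus $\lambda V(x_*,\cdot)$ decreases by at least $\frac14$.

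In a bundle step we have $s_k(x_*)\ge f(y_k)-f(x_*)>\eps$ for all $k<K$. By Theorem \ref{thm_bundle}(a), $\lambda V(x_*,\cdot)$ decreases by at least $K/16$.

This proves \eqref{invariant}. Since $V\ge0$, it is incompatible with $G>T$. So if the algorithm stops, some queried point is an $\eps$-solution.

2) \emph{The cost of a stage.} An accepted gradient step uses two calls and adds $\frac14$ to $G$. A rejected step followed by a completed bundle step uses $K+1\le2K$ calls, because $y_0=z$, and adds $K/16$ to $G$. So each unit of $G$ costs at most $32$ calls.

Before the last pass through item 3 in a stage we have $G\le T$. That last pass uses at most $8T+1$ calls. Hence every stage is finite and uses at most $41T$ calls.

Suppose that for some $T_*\ge1$ no stage with $T\ge T_*$ ends by doubling $T$. Then the algorithm stops in a stage with $T<2T_*$, and
\[
N\le41(1+2+4+\dots+T)\le164\,T_* .
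\]

3) \emph{The choice of $T_*$.} In case (a) take $T_*=\max\{1,LR^2/\eps\}$. For $T\ge T_*$ we have $\lambda\eps\ge L$. If $\alpha=0$, then by \eqref{old1} the right side of \eqref{test} is at least $f(z^+)$. If $\alpha>0$, then by \eqref{old2} it is at least $f(z)$. So the test always holds, and $T$ is not doubled.

In case (b) take $T_*=\max\{w,\,256\,w^{1+1/(2\nu)}LR^2/\eps\}$. For $T\ge T_*$ the conditions \eqref{cond} hold. By Theorem \ref{thm_bundle}(b), every bundle step stops within $8w\le8T$ iterations, and again $T$ is not doubled. \qed

\section*{Appendix D. The proof of Theorem \ref{thm_lower}}

Below, $C_1,C_2,C_3,c_1,c_2$ are positive absolute constants. For an integer $\Lambda\ge1$ put $P=\{0,\dots,2^\Lambda-1\}$. For $1\le j\le2^\Lambda$ define the threshold function $\tau_j(p)=\mathbf 1[p\ge j]$ on $P$.

We use the Johnson--Lindenstrauss lemma \cite{JL} in its inner product form. For any $m\ge2$ vectors in a Euclidean space and any $\eta\in(0,1)$, there is a linear map into a Euclidean space of dimension $O(\eta^{-2}\ln m)$ which changes each of their inner products $\langle a,b\rangle$ by at most $\eta\|a\|_2\|b\|_2$.

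\begin{lemma}\label{lem_thr}
For every $\omega\ge1$ there is a space $\mathcal A$ of functions on $P$, with $\dim\mathcal A\le C_1\Lambda^3\omega$, which contains functions $\widetilde\tau_j$ such that
\[
\|\widetilde\tau_j-\tau_j\|_\infty\le\frac1{4\sqrt\omega}\qquad(1\le j\le2^\Lambda).
\]
\end{lemma}

\begin{proof}
Consider the dyadic subintervals of $P$ of lengths $1,2,\dots,2^{\Lambda-1}$. The set $\{p\in P:p\ge j\}$ is a disjoint union of at most $\Lambda$ of them, and each $p$ lies in exactly $\Lambda$ of them. Hence $\tau_j(p)=\langle a_j,b_p\rangle$ for $0$--$1$ vectors $a_j,b_p$ of norm at most $\sqrt\Lambda$.

Let $\Pi$ be a Johnson--Lindenstrauss map for these $2^{\Lambda+1}$ vectors, with $\eta=1/(4\Lambda\sqrt\omega)$. Let $\mathcal A$ consist of all functions $p\mapsto\langle a,\Pi b_p\rangle$, and put $\widetilde\tau_j(p)=\langle\Pi a_j,\Pi b_p\rangle$.
\end{proof}

Now let $\omega\ge4$ be a power of two and let $1\le j<2^\Lambda$. The \emph{cells of $j$} are the nonempty sets among
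\[
\{p\in P:|p-j|<\omega\},\quad\{p\in P:D\le p-j<2D\},\quad\{p\in P:D\le j-p<2D\},
\]
where $D\in\{\omega,2\omega,4\omega,\dots\}$ and $D<2^\Lambda$. They partition $P$ into at most $2\Lambda+1$ intervals.

\begin{lemma}\label{lem_exact}
There is a space $\mathcal W$ of functions on $P$, with $\dim\mathcal W\le C_2\Lambda^4\omega$, that has the following property. For every $1\le j<2^\Lambda$ and every cell $J$ of $j$, some $v\in\mathcal W$ satisfies $\|v-\tau_j\|_\infty\le\omega^{-1/2}$ and coincides with $\tau_j$ at all points of $P$ within distance $\omega/2$ of $J$.
\end{lemma}

\begin{proof}
Let $\mathcal A'$ be the sum of $\mathcal A$ and the space of $4\omega$-periodic functions. For $1\le j\le2^\Lambda$, the points with $|p-j|<2\omega$ have distinct residues modulo $4\omega$. Add to $\widetilde\tau_j$ the periodic function that equals $\tau_j-\widetilde\tau_j$ at these points and vanishes on the other residues. The result $v_j\in\mathcal A'$ satisfies
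\[
\|v_j-\tau_j\|_\infty\le\frac1{2\sqrt\omega},\qquad v_j(p)=\tau_j(p)\quad\text{for }|p-j|<2\omega .
\]
This settles the central cell.

For a cell with parameter $D$, put $b=D/2$, $\iota(p)=\lfloor p/b\rfloor$, $i=\iota(j)$ and $j'=b(i+1)\le2^\Lambda$. The function $\tau_j-\tau_{j'}$ is supported on $\{\iota(p)=i\}$. Therefore
\[
\tau_j(p)=\tau_{i+1}(\iota(p))+\mathbf 1[\iota(p)\equiv i\bmod 6]\,\big(\tau_j(p)-\tau_{j'}(p)\big).
\]
Define
\[
v(p)=v_{i+1}(\iota(p))+\mathbf 1[\iota(p)\equiv i\bmod 6]\,\big(\widetilde\tau_j(p)-\widetilde\tau_{j'}(p)\big).
\]
Then $\|v-\tau_j\|_\infty\le\omega^{-1/2}$.

Let $p$ be within distance $\omega/2\le b$ of the cell. Then $b\le|p-j|\le5b$, so $1\le|\iota(p)-i|\le5$. The second terms of both formulas vanish. The first terms agree, because $|\iota(p)-(i+1)|\le6<2\omega$. Thus $v(p)=\tau_j(p)$.

For a fixed $D$, all these functions $v$ lie in one space of dimension at most $\dim\mathcal A'+6\dim\mathcal A$. There are at most $\Lambda$ values of $D$. Let $\mathcal W$ be the sum of these spaces and $\mathcal A'$.
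\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_lower}]
1) \emph{The family.} Let $N\ge1$. Take a rooted tree of depth $N$ in which every inner vertex has $8N^2$ children. Let $Q$ be the polytope of unit flows on it. Its points are the nonnegative vectors $(x_e)$, indexed by the vertices, which equal $1$ at the root and at each inner vertex equal the sum over its children. Let $d(x)=\frac12\|x\|_2^2$. Each level of a flow is a probability vector, so $V\le N$ on $Q\times Q$. Take $R^2=N$ and any $x_0\in Q$.

For a path $e_1,\dots,e_N$ from a child of the root to a leaf, put
\[
t_j(x)=x_{e_j},\qquad\gamma=\frac1{4N},\qquad f(x)=\max_{1\le j\le N}\{-t_j(x)-j\gamma\}.
\]
The oracle returns the gradient of the active term with the least index $j(x)$. The flow along the path shows that $f(x_*)\le-1-\gamma$.

2) \emph{The family requires $N$ calls.} Choose the path uniformly at random, and fix the random bits of the method. We may assume that it makes exactly $N-1$ queries $z_1,\dots,z_{N-1}$ and returns $z_N$. Let $\mathcal E_k$ be the event that $t_i(z_i)<\gamma$ for all $i\le k$.

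If $t_k(z_k)<\gamma$, then at $z_k$ the $k$-th term of the maximum exceeds $-(k+1)\gamma$, and hence exceeds all later terms. The reply at $z_k$ is then determined by $z_k$ and $e_1,\dots,e_k$. By induction, the event $\mathcal E_{k-1}$, and on it the point $z_k$, are determined by $e_1,\dots,e_{k-1}$.

At most $4N$ of the $8N^2$ candidates for $e_k$ carry flow at least $\gamma$ in $z_k$. So $\mathbb P(\mathcal E_{k-1}\setminus\mathcal E_k)\le1/(2N)$, and $\mathbb P(\mathcal E_N)\ge\frac12$. On $\mathcal E_N$ we have
\[
f(z_N)-f(x_*)>-(N+1)\gamma+1+\gamma=\tfrac34>\eps .
\]
Averaging over the random bits, we find a path on which the method fails with probability at least $\frac12$.

It remains to verify Definition \ref{def_rank} and to choose $N$. If a choice below gives $N=0$, there is nothing to prove.

3) \emph{Proof of \textup{(b)}.} Let $N<2^\Lambda$. For $y\in Q$ we have $1\ge t_1(y)\ge\dots\ge t_N(y)\ge0$. For real $\theta$ put
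\[
p_\theta(y)=\#\{k:t_k(y)>\theta\}\in P .
\]
This is nonincreasing in $\theta$, and for $1\le k\le N$ we have $p_\theta(y)\ge k$ if and only if $t_k(y)>\theta$. With $j=j(x)$, therefore,
\begin{equation}\label{layer}
\langle\nabla f(x),y-x\rangle=t_j(x)-t_j(y),\qquad t_j(y)=\int_0^1\tau_j(p_\theta(y))\,d\theta .
\end{equation}

Apply Lemma \ref{lem_thr} with $\omega=\eps^2/\delta^2=1/(4\delta^2)$, and put
\[
h_x(y)=-\int_0^1\widetilde\tau_{j(x)}(p_\theta(y))\,d\theta .
\]
These functions lie in a space of dimension at most $C_1\Lambda^3\eps^2/\delta^2$, and $|h_x+t_{j(x)}|\le\delta/2$ on $Q$. So \eqref{rank1} holds with $L=0$, and \eqref{rank2} holds with $B=2$. The choice $\Lambda=\lfloor(r\delta^2/(C_1\eps^2))^{1/3}\rfloor$ and $N=2^\Lambda-1$ proves (b).

4) \emph{A better approximation near $x$.} Let $N<2^\Lambda$, let $\omega\ge4$ be a power of two, and let $q\ge1$ be an integer. Divide $(0,1]$ into the layers $I_i=((i-1)/q,\,i/q]$, $1\le i\le q$. Fix $x\in Q$, let $j=j(x)$, and put
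\[
p_i^-=p_{(i+1)/q}(x),\qquad p_i^+=p_{(i-2)/q}(x),\qquad\text{so that }p_i^-\le p_i^+ .
\]
Call the layer $i$ \emph{regular} if $p_i^-$ and $p_i^+$ lie in the same cell of $j$. The monotone sequence $p_{l/q}(x)$, $l=-1,\dots,q+1$, changes cell at most $2\Lambda$ times. Each change affects at most three layers. So at most $6\Lambda$ layers are irregular.

Let $v^{(i)}\in\mathcal W$ be the function given by Lemma \ref{lem_exact} for the cell of $j$ that contains $p_i^-$. Define
\[
h_x(y)=-\sum_{i=1}^q\int_{I_i}v^{(i)}(p_\theta(y))\,d\theta .
\]
As $x$ varies, these functions stay in a space of dimension at most $q\dim\mathcal W$. By \eqref{layer}, $|h_x+t_j|\le\omega^{-1/2}\le\frac12$ on $Q$. In particular, \eqref{rank2} holds with $B=2$.

Suppose that $V(y,x)<\omega/(4q^2)$. We claim that
\begin{equation}\label{window}
p_i^--\frac\omega2\le p_\theta(y)\le p_i^++\frac\omega2\qquad(\theta\in I_i).
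\end{equation}
If the upper bound fails, then each of the $\omega/2$ indices $k$ with $p_i^+<k\le p_i^++\omega/2$ satisfies
\[
t_k(y)>\theta>\frac{i-1}q,\qquad t_k(x)\le\frac{i-2}q .
\]
If the lower bound fails, then each of the $\omega/2$ indices $k$ with $p_i^--\omega/2<k\le p_i^-$ satisfies
\[
t_k(y)\le\theta\le\frac iq,\qquad t_k(x)>\frac{i+1}q .
\]
In both cases $V(y,x)\ge\frac12\cdot\frac\omega2\cdot q^{-2}$, a contradiction. This proves \eqref{window}.

By \eqref{window} and Lemma \ref{lem_exact}, the regular layers contribute no error for such $y$. Hence $|h_x(y)+t_j(y)|\le6\Lambda/(q\sqrt\omega)$. This applies in particular to $y=x$. For all other $y$,
\[
|h_x(y)+t_j(y)|\le\omega^{-1/2}\le4q^2\omega^{-3/2}V(y,x).
\]
Adding the errors at $y$ and at $x$, we find that $f$ satisfies Definition \ref{def_rank} with
\begin{equation}\label{params}
\dim\mathcal U\le C_2q\Lambda^4\omega,\qquad L=\frac{4q^2}{\omega^{3/2}},\qquad\text{inexactness }\ \delta'=\frac{12\Lambda}{q\sqrt\omega}.
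\end{equation}

5) \emph{Proof of \textup{(a)}.} Take $\Lambda=\lceil2\log_2(2r\kappa)\rceil$, so that $2^\Lambda>r^{3/2}\kappa$. Since $w_1=\lceil96r\ln(32r)\rceil$, the prescribed $\delta$ is at least $c_1/\sqrt{r\Lambda}$. Put $q=C_3\Lambda^7$, where $C_3$ is an integer with $12\sqrt{2C_2/C_3}\le c_1$.

Suppose first that $r\ge4C_2q\Lambda^4$. Let $\omega$ be the largest power of two with $C_2q\Lambda^4\omega\le r$. Then $\omega\ge4$ and $\omega>r/(2C_2q\Lambda^4)$. In \eqref{params} the rank is at most $r$, and
\[
\delta'\le\frac{12\sqrt{2C_2}\,\Lambda^3}{\sqrt{qr}}\le\frac{c_1}{\sqrt{r\Lambda}}\le\delta .
\]
Take $N=\lfloor\kappa/(2L)\rfloor$. We may assume $C_2\ge1$, so $\omega\le r$ and $N\le r^{3/2}\kappa<2^\Lambda$, as step 4 requires. Also $LR^2/\eps=2LN\le\kappa$. Finally,
\[
\frac\kappa{2L}=\frac{\kappa\,\omega^{3/2}}{8q^2}\ge\frac{\kappa\,r^{3/2}}{8(2C_2)^{3/2}q^{7/2}\Lambda^6}\ge\frac{c_2\,r^{3/2}\kappa}{\Lambda^{31}} .
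\]

Suppose now that $r<4C_2q\Lambda^4=4C_2C_3\Lambda^{11}$. Take $h_x=0$. Since
\[
|t_j(y)-t_j(x)|\le\sqrt{2V(y,x)}\le\frac{V(y,x)}{2\delta}+\delta ,
\]
condition \eqref{rank1} holds with $L=1/(2\delta)$. Take $N=\lfloor\kappa\delta\rfloor$, so that again $LR^2/\eps\le\kappa$. After decreasing $c_2$ if necessary,
\[
\kappa\delta\ge\frac{c_1r^{3/2}\kappa}{r^2\sqrt\Lambda}\ge\frac{c_2\,r^{3/2}\kappa}{\Lambda^{31}} .
\]
Since $\Lambda=O(\ln(2r\kappa))$, part (a) follows from step 2 in both cases.
\end{proof}

\end{document}
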